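# The Critical Step-Size Exponent of a Semialgebraic Splitting Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ and $g$ be proper lower semicontinuous convex semialgebraic functions on a Euclidean space, whose sum has a minimizer. Without any qualification condition, we determine exactly which nonincreasing, vanishing, nonsummable steps make Passty's scheme and the barycentric-proximal method converge. There is an exponent $p>1$, rational or infinite and depending only on $f$ and $g$, such that the iterates converge to a minimizer if the steps are in $\ell^p$. Otherwise the iterates and their weighted averages tend to infinity. For semialgebraic maximal monotone operators, the same criterion decides whether the iterates are bounded. The growth of the enlargements at a zero of the extended sum bounds $p$ from below. For solvable semidefinite programs of singularity degree $d\ge1$, the least possible value of $p$ is $2^{d+1}/(2^{d+1}-1)$. In particular, the local boundedness assumption in the convergence theorem of Moudafi and Théra cannot be dropped.

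*Mathematics Subject Classification.* 47H05, 90C25, 90C22, 14P10.

*Key words and phrases.* Extended sum, enlargements, splitting methods, step sizes, semialgebraic operators, singularity degree.

## 1. Introduction and preliminaries

Many convex problems ask for a zero of a sum of two maximal monotone operators $A$ and $B$ whose resolvents can only be computed separately. Passty [14] proposed to compose the two resolvents with a variable step $\lambda_n$. He proved that the weighted averages of the iterates converge weakly when $A+B$ is maximal monotone and has a zero, and $\{\lambda_n\}\in\ell^2\setminus\ell^1$. The *barycentric-proximal method* of Lehdili and Lemaire [11] averages the two resolvents instead.

Without a qualification condition, a minimizer of $f+g$ need not be a zero of $\partial f+\partial g$. It is always a zero of the *extended sum* of Revalski and Théra [16]. Moudafi and Théra [13] carried the ergodic convergence of both methods over to maximal monotone extended sums. They kept the condition $\ell^2\setminus\ell^1$ and assumed that the enlargements of $A$ are locally bounded on the solution set. A forward-backward counterpart is due to Lassonde and Nagesseur [10].

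The exponent $2$ thus goes with bounded enlargements. We ask what replaces it when they are unbounded: *for a given problem, which steps make the two methods converge?* For semialgebraic convex problems and nonincreasing, vanishing, nonsummable steps, the answer is always an $\ell^p$ condition. It is necessary as well as sufficient, and it is the same for both methods and all starting points (Theorem 5). Every rational $p>1$ occurs, and we find the worst value of $p$ for semidefinite programs of each positive singularity degree (Theorem 8).

The closest results that we know give sufficient conditions. Attouch, Czarnecki and Peypouquet [3] use summability assumptions to analyze penalized versions of Passty's scheme. Ryu, Liu and Yin [17] obtain asymptotic feasibility and optimality of the Douglas–Rachford method under strong duality alone. In nonconvex settings, Lai and Song [9] prove that bounded subgradient sequences of locally Lipschitz semialgebraic functions converge for decreasing steps of order $1/n$, and Tao [19] gives summability conditions for variable smoothing under a Kurdyka–Łojasiewicz assumption. The idea of comparing a trajectory with a path of finite length, which we use repeatedly, goes back at least to Attouch and Cominetti [2].

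Except in Proposition 6, $X$ is a finite-dimensional Euclidean space. The operators $A,B:X\rightrightarrows X$ are maximal monotone. The resolvent $J^A_\lambda=(I+\lambda A)^{-1}$ is nonexpansive, and it maps bounded sets to bounded sets uniformly for $0<\lambda\le2$. The Yosida regularization $A_\lambda=(I-J_\lambda^A)/\lambda$ is $1/\lambda$-Lipschitz and satisfies $A_\lambda x\in A(J^A_\lambda x)$. The operator $A+B_\lambda$ is maximal monotone. For $\varepsilon\ge0$, the *$\varepsilon$-enlargement* of $A$ is
$$A^\varepsilon u=\{a:\ \langle a'-a,y-u\rangle\ge-\varepsilon\ \text{ whenever } a'\in Ay\}.$$

The functions $f,g$ are always proper, lower semicontinuous and convex. Minimizers are understood to have finite value. The Moreau envelope $f_\lambda(x)=\min_y\{f(y)+\|x-y\|^2/2\lambda\}$ has gradient $(\partial f)_\lambda$ and increases to $f$ as $\lambda\downarrow0$. The $\varepsilon$-subdifferential satisfies $\partial_\varepsilon f\subset(\partial f)^\varepsilon$. We write $\iota_C$ and $\sigma_C$ for the indicator and the support function of a set $C$.

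A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. An operator or a function is semialgebraic if its graph is. We use three standard facts [5, 8].

- **(S1)** A set defined from semialgebraic data by a first-order formula is semialgebraic. This covers subdifferentials, resolvents, envelopes and enlargements, jointly with their parameters.
- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S3)** A semialgebraic function $h:(0,\delta)\to\mathbb R$ is monotone near $0$. Either it vanishes near $0$, or $h(t)\sim ct^\theta$ as $t\downarrow0$ with $c\ne0$ and $\theta\in\mathbb Q$.

We call a sequence of positive steps *regular* if it is nonincreasing, tends to $0$, and satisfies $\sum\lambda_n=+\infty$. For regular steps and a bounded semialgebraic curve $y:(0,+\infty)\to X$, applying (S3) to each coordinate gives
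$$\sum_{n\ge2}\|y(\lambda_n)-y(\lambda_{n-1})\|<+\infty.\tag{1}$$

## 2. Splitting Methods and the Critical Exponent

Both methods have the form $x_n=T_{\lambda_n}x_{n-1}$, where
$$T_\lambda=J^A_\lambda\circ J^B_\lambda\quad\text{(Passty)},\qquad T_\lambda=\tfrac12\big(J^A_\lambda+J^B_\lambda\big)\quad\text{(barycentric)}.\tag{2}$$
We put $\kappa=2$ in the first case and $\kappa=1$ in the second. The weighted averages are
$$z_n=\frac{\sum_{k=1}^n\lambda_kx_k}{\sum_{k=1}^n\lambda_k}.$$

Passty's scheme comes from the partially regularized problem (see [12, 13])
$$(\mathcal P_\lambda)\qquad\text{find } y\in X\text{ such that } 0\in(A+B_\lambda)y.$$
This problem may have no solution, so we measure how nearly it can be solved in a ball. For $R>\operatorname{dist}(0,\operatorname{Dom}A)$, set
$$r_R(\lambda)=\min\{\|w\|:\ w\in(A+B_\lambda)y,\ \|y\|\le R\}.$$

**Lemma 1.** *Let $A$ and $B$ be semialgebraic. Either $r_R$ vanishes near $0$ for all large $R$, or there is a rational $p$ such that, for all large $R$,*
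$$\lambda\, r_R(\lambda)\sim c_R\lambda^p\quad(\lambda\downarrow0),\qquad c_R>0.$$

*Proof.* Note that $r_R(\lambda)$ is nonincreasing in $R$. If the first case fails, (S3) therefore gives $\lambda r_R(\lambda)\sim c_R\lambda^{p(R)}$ for every $R$, with $p(R)$ nondecreasing.

The graph of the semialgebraic function $(R,\lambda)\mapsto\lambda r_R(\lambda)$ lies in the zero set of a nonzero polynomial $P(R,\lambda,t)$. For large $R$, the polynomial $P(R,\cdot,\cdot)$ is nonzero. Two of its monomials must then have the same order along the graph, so $i+jp(R)=i'+j'p(R)$ for some integers between $0$ and $\deg P$ with $j\neq j'$. This leaves finitely many values for $p(R)$, which is therefore eventually constant. ∎

We call $p$ the **critical exponent** of $(A,B)$, and we put $p=\infty$ in the first case. For finite $p$, the notation $\{\lambda_n\}\in\ell^p$ means $\sum\lambda_n^p<+\infty$. Every regular sequence belongs to $\ell^\infty$.

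The next lemma relates $r_R$ to the least displacement of either method,
$$\rho_R(\lambda)=\min_{\|x\|\le R}\|x-T_\lambda x\|.$$

**Lemma 2.** *For every large $R$ there is $R'$ such that, for $0<\lambda\le1$,*
$$\rho_{R'}(\lambda)\le\lambda\, r_R(2\lambda/\kappa)\qquad\text{and}\qquad\lambda\, r_{R'}(2\lambda/\kappa)\le3\rho_R(\lambda).$$

*Proof.* Consider Passty's map first. If $w\in(A+B_\lambda)y$, then $y=J^A_\lambda(J^B_\lambda y+\lambda w)$, so $\|y-T_\lambda y\|\le\lambda\|w\|$. Conversely, given $x$, put $y=T_\lambda x$. Then $J^B_\lambda x-J^B_\lambda y$ belongs to $\lambda(A+B_\lambda)y$ and has norm at most $\|x-T_\lambda x\|$.

Now consider the barycentric map. Let $w=a+b$ with $a\in Ay$ and $b=B_{2\lambda}y$, and put $x=y-\lambda b=\frac12(y+J^B_{2\lambda}y)$. Then $J^B_\lambda x=J^B_{2\lambda}y$ and $J^A_\lambda(x+\lambda w)=y$, so $\|x-T_\lambda x\|\le\lambda\|w\|/2$.

Conversely, given $x$, put $a=A_\lambda x$, $b=B_\lambda x$ and $y=J^A_\lambda x=x-\lambda a$. Since $b=B_{2\lambda}(x+\lambda b)$, we have $\|B_{2\lambda}y-b\|\le\|a+b\|/2$. Hence
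$$\lambda\|a+B_{2\lambda}y\|\le\tfrac32\lambda\|a+b\|=3\|x-T_\lambda x\|.$$

All four constructions send bounded sets to bounded sets, uniformly in $\lambda\le1$. ∎

The *extended sum* [16] is defined by
$$(A\underset e+B)u=\bigcap_{\varepsilon>0}\overline{A^\varepsilon u+B^\varepsilon u}.$$
The sets involved are convex, so their weak and norm closures agree in any Hilbert space. When $f+g$ is proper, $\partial f\underset e+\partial g=\partial(f+g)$ [16].

Thus $u$ is a zero of the extended sum if and only if, for every $\varepsilon>0$, there are
$$a\in A^\varepsilon u,\quad b\in B^\varepsilon u\quad\text{with}\quad\|a+b\|\le\varepsilon.\tag{3}$$
For $\nu\ge0$, we say that $u$ has *order at most $\nu$* if one can take $\|b\|=O(\varepsilon^{-\nu})$ as $\varepsilon\downarrow0$. The local boundedness assumption of [13] gives order $0$. Put
$$q(\nu)=1+\frac1{1+2\nu}.$$

**Proposition 3.** *Let $A$ and $B$ be semialgebraic. Every zero of the extended sum has finite order. If some zero has order at most $\nu$, then $p\ge q(\nu)>1$.*

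*Proof.* The first assertion follows by applying (S2) and (S3) to (3).

Let $w\in(A+B_\lambda)y$ and $b'=B_\lambda y$, so that $w-b'\in Ay$ and $b'\in B(y-\lambda b')$. For any $u\in X$, $\varepsilon\ge0$, $a\in A^\varepsilon u$ and $b\in B^\varepsilon u$, adding the two enlargement inequalities gives
$$\langle w-a-b,\,y-u\rangle\ge\lambda\langle b'-b,b'\rangle-2\varepsilon.\tag{4}$$

Now let $u$ have order at most $\nu$. For small $\lambda$, take $\varepsilon=\lambda^{1/(1+2\nu)}$, and take $a,b$ as in (3) with $\|b\|\le c\varepsilon^{-\nu}$. By maximality there is $y$ such that $w:=2\varepsilon(u-y)\in(A+B_\lambda)y$. We have
$$\lambda\langle b'-b,b'\rangle\ge-\lambda\|b\|^2/4\ge-c^2\varepsilon/4,$$
so (4) yields
$$2\|y-u\|^2\le\|y-u\|+2+c^2/4.$$
Hence $y$ stays bounded and $\|w\|=O(\varepsilon)$. For large $R$ this gives $\lambda r_R(\lambda)=O(\lambda^{q(\nu)})$. ∎

## 3. The Main Result

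A single nonexpansive map has bounded orbits exactly when it has a fixed point [7]. We need a version of this fact for a varying map.

**Lemma 4.** *Let $T_\lambda:X\to X$, $\lambda>0$, be nonexpansive maps such that $(\lambda,x)\mapsto T_\lambda x$ is semialgebraic. Let $x_n=T_{\lambda_n}x_{n-1}$ with regular steps. Then $\{x_n\}$ is bounded if and only if $\sum\rho_R(\lambda_n)<+\infty$ for some $R$.*

*Proof.* Suppose that the series converges. By (S2), choose a semialgebraic curve $y(\lambda)$ attaining $\rho_R(\lambda)$, and write $y_n=y(\lambda_n)$. Then
$$\|x_n-y_n\|\le\|x_{n-1}-y_{n-1}\|+\|y_n-y_{n-1}\|+\rho_R(\lambda_n),$$
and (1) shows that $\{x_n\}$ is bounded.

Conversely, suppose that $\|x_n\|\le R-1$ for all $n$. Let $\Pi$ be the projection onto the closed ball of center $0$ and radius $R$. By Brouwer's theorem and (S2), there is a semialgebraic curve with $y(\lambda)=\Pi T_\lambda y(\lambda)$. Put $y_n=y(\lambda_n)$ and $e_n=T_{\lambda_n}y_n-y_n$.

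The vector $e_n$ is normal to the ball at $y_n$, and the ball contains all points within distance $1$ of $x_n$. Therefore
$$\langle e_n,x_n-y_n\rangle\le-\|e_n\|\le-\rho_R(\lambda_n).$$
By nonexpansiveness,
$$\|x_{n-1}-y_n\|^2\ge\|x_n-y_n-e_n\|^2\ge\|x_n-y_n\|^2+2\rho_R(\lambda_n).$$
It follows that
$$2\rho_R(\lambda_n)\le\|x_{n-1}-y_{n-1}\|^2-\|x_n-y_n\|^2+4R\|y_n-y_{n-1}\|.$$
Summing and using (1) completes the proof. ∎

**Theorem 5.** *Let $A$ and $B$ be semialgebraic maximal monotone operators with critical exponent $p$. Let $\{x_n\}$ be generated by either method in (2), from any starting point, with regular steps. Then $\{x_n\}$ is bounded if and only if $\{\lambda_n\}\in\ell^p$.*

*Suppose further that $A=\partial f$ and $B=\partial g$, where $f,g$ are semialgebraic and $S=\operatorname{argmin}(f+g)\ne\emptyset$. Then $p>1$, and the following alternative holds.*

- *If $\{\lambda_n\}\in\ell^p$, then $\{x_n\}$ and $\{z_n\}$ converge to a point of $S$.*
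- *If $\{\lambda_n\}\notin\ell^p$, then $\langle x_n,v\rangle\to+\infty$ and $\langle z_n,v\rangle\to+\infty$ for some recession direction $v$ of $S$.*

*Proof.* By Lemmas 4 and 2, $\{x_n\}$ is bounded if and only if $\sum\lambda_nr_R(2\lambda_n/\kappa)<+\infty$ for large $R$. By Lemma 1, this means that $\{\lambda_n\}\in\ell^p$.

We turn to the convex case. The points of $S$ are zeros of the extended sum, so $p>1$ by Proposition 3. Fix $u\in S$ and let $m=(f+g)(u)$. Put $\Phi_\lambda=f+g_\lambda$ for Passty's scheme and $\Phi_\lambda=f_\lambda+g_\lambda$ for the barycentric method. These functions are convex and lower semicontinuous, and they increase to $f+g$ as $\lambda\downarrow0$.

Recall the forward-backward inequality [4, Lemma 2.3]. If $\varphi$ is proper, lower semicontinuous and convex, $h$ is convex with $1/t$-Lipschitz gradient, and $x^+=J_t^{\partial\varphi}(x-t\nabla h(x))$, then for all $y$
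$$\|x^+-y\|^2+2t\big((\varphi+h)(x^+)-(\varphi+h)(y)\big)\le\|x-y\|^2.$$
Taking $(\varphi,h,t)=(f,g_\lambda,\lambda)$ or $(0,f_\lambda+g_\lambda,\lambda/2)$, we obtain
$$\|x_n-y\|^2+\kappa\lambda_n\big(\Phi_{\lambda_n}(x_n)-\Phi_{\lambda_n}(y)\big)\le\|x_{n-1}-y\|^2.\tag{5}$$

*The bounded case.* Fix $\eta>0$. There is a finite union $U$ of closed balls of radius $\eta$, centered at cluster points of $\{x_n\}$, that contains $x_n$ for all large $n$. The set $U$ is compact and semialgebraic. It meets the domain of $\Phi_\lambda$, because that domain contains every $x_n$ with $n\ge1$.

Choose a semialgebraic curve $y(\lambda)$ of minimizers of $\Phi_\lambda$ on $U$, and put $y_n=y(\lambda_n)$. For large $n$, (5) gives
$$\|x_n-y_n\|\le\|x_{n-1}-y_n\|\le\|x_{n-1}-y_{n-1}\|+\|y_n-y_{n-1}\|.$$
By (1), $y_n$ converges to some $\bar y\in U$, and $\|x_n-\bar y\|$ has a limit. This limit is at most $\eta$, since $\bar y$ lies within $\eta$ of a cluster point. So the set of cluster points has diameter at most $2\eta$. As $\eta$ is arbitrary, $x_n$ converges to some $\bar x$, and so does $z_n$.

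Summing (5) with $y=u$ and using $\sum\lambda_n=+\infty$, we get $\liminf\Phi_{\lambda_n}(x_n)\le m$. Hence, for every $\mu>0$,
$$\Phi_\mu(\bar x)\le\liminf\Phi_\mu(x_n)\le m.$$
Letting $\mu\downarrow0$ shows that $\bar x\in S$.

*The unbounded case.* Choose indices $n_j$ such that
$$\|x_{n_j}-u\|>\|x_{n_j-1}-u\|,\qquad\|x_{n_j}\|\to+\infty,\qquad x_{n_j}/\|x_{n_j}\|\to v.$$
By (5) with $y=u$, we have $\Phi_{\lambda_{n_j}}(x_{n_j})\le m$. For each $\mu>0$, the closed convex set $\{\Phi_\mu\le m\}$ thus contains $u$ and all $x_{n_j}$ with $j$ large. It therefore contains the ray $u+\mathbb R_+v$. Letting $\mu\downarrow0$, we see that this ray lies in $S$.

Let $a$ be any subgradient of $f$ and $b$ any subgradient of $g$, possibly at different points. The subgradient inequalities give
$$m=(f+g)(u+tv)\ge\text{const}+t\langle a+b,v\rangle\qquad(t\ge0),$$
so $\langle a+b,v\rangle\le0$. In both methods, $x_n-x_{n-1}=-\frac\kappa2\lambda_n(a+b)$ for such a pair. Hence $\langle x_n,v\rangle$ is nondecreasing. It tends to $+\infty$ along $\{n_j\}$, and so along the whole sequence. The same holds for $\langle z_n,v\rangle$, because $\sum\lambda_n=+\infty$. ∎

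For operators that are not subdifferentials, Theorem 5 characterizes only boundedness. The next result gives a sufficient condition for ergodic convergence, which needs neither semialgebraic data nor monotone steps. Its proof follows that of [13, Theorem 2], which corresponds to $\nu=0$, but lets $\varepsilon$ vary with the step.

**Proposition 6.** *Let $X$ be any real Hilbert space. Assume that $A\underset e+B$ is maximal monotone, that its zero set $S$ is nonempty, and that every zero has order at most $\nu$. For any positive steps in $\ell^{q(\nu)}\setminus\ell^1$, the averages $z_n$ of either method converge weakly to a point of $S$.*

*Proof.* The $n$-th step produces $a'\in Ay$ and $b'\in By'$, where $y,y'$ are the outputs of the two resolvents and $x_n\in[y,y']$. Expanding squares gives, for every $u$,
$$\|x_n-u\|^2\le\|x_{n-1}-u\|^2-\kappa\lambda_n\big(\langle a',y-u\rangle+\langle b',y'-u\rangle\big)-\tfrac{\kappa^2}4\|y-y'\|^2.$$
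Let $a\in A^\varepsilon u$, $b\in B^\varepsilon u$ and $M=\max\{\|a\|,\|b\|\}$. The expression in parentheses is at least $\langle a+b,x_n-u\rangle-M\|y-y'\|-2\varepsilon$. Hence
$$\|x_n-u\|^2+\kappa\lambda_n\langle a+b,x_n-u\rangle\le\|x_{n-1}-u\|^2+\lambda_n^2M^2+2\kappa\lambda_n\varepsilon.\tag{6}$$

Let $u\in S$, $q=q(\nu)$ and $d_n=\|x_n-u\|$. Use (3) with $\varepsilon=\lambda_n^{q-1}$ and $M=O(\varepsilon^{-\nu})$. For some $c$ and all large $n$, (6) gives $d_n^2\le d_{n-1}^2+c\lambda_n^q(1+d_n)$, and so
$$(1-2c\lambda_n^q)(1+d_n^2)\le1+d_{n-1}^2.$$
As $\sum\lambda_n^q<+\infty$, the sequence $\{d_n\}$ converges.

Next let $\bar z$ be a weak cluster point of $\{z_n\}$, and let $w\in(A\underset e+B)u$ for some $u$. Fix $\varepsilon>0$ and choose $a\in A^\varepsilon u$, $b\in B^\varepsilon u$ with $\|a+b-w\|\le\varepsilon$. Summing (6) and dividing by $\sum_{k\le n}\lambda_k$ gives, in the limit, $\langle a+b,\bar z-u\rangle\le2\varepsilon$. Letting $\varepsilon\downarrow0$, we get $\langle w,\bar z-u\rangle\le0$. By maximality, $\bar z\in S$.

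Thus $\|x_n-u\|$ converges for every $u$ in the closed convex set $S$, and all weak cluster points of $\{z_n\}$ lie in $S$. By the ergodic Opial lemma [13, Lemma 1], these two properties imply that $z_n$ converges weakly to a point of $S$. ∎

## 4. Values of the Critical Exponent

In this section $f,g$ are semialgebraic, and $p$ is the critical exponent of $(A,B)=(\partial f,\partial g)$.

**Proposition 7.**

(i) *If $\partial f+\partial g$ has a zero, then $p>2$.*

(ii) *Let $f=\sigma_C$ and $g=\sigma_D$, where $C,D$ are closed convex semialgebraic sets with $0\in\overline{C+D}\setminus(C+D)$. Then*
$$M(\varepsilon):=\min\{\|b\|:\ a\in C,\ b\in D,\ \|a+b\|\le\varepsilon\}\sim c\,\varepsilon^{-\nu}$$
*for some $c,\nu>0$. Every minimizer of $f+g$ has order at most $\nu$, and $p=q(\nu)$.*

(iii) *Every rational $p>1$ is the critical exponent of a pair $f,g$ on $\mathbb R^2$ whose sum has a minimizer.*

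*Proof.* (i) Let $u$ be such a zero, and let $b$ be the element of least norm of $\Lambda=(-\partial f(u))\cap\partial g(u)$. Choose $y$ such that $w:=\lambda(u-y)\in(A+B_\lambda)y$, and put $b'=B_\lambda y$. Inequality (4) with $a=-b$ and $\varepsilon=0$ gives
$$\|y-u\|^2\le\langle b-b',b'\rangle\le\|b'\|\big(\|b\|-\|b'\|\big).\tag{7}$$
So $(y,b')$ stays bounded as $\lambda\downarrow0$. Any cluster point $(\bar y,\bar b)$ satisfies $-\bar b\in\partial f(\bar y)$ and $\bar b\in\partial g(\bar y)$.

Thus $f+\langle\bar b,\cdot\rangle$ and $g-\langle\bar b,\cdot\rangle$ have the common minimizer $\bar y$. Since $u$ minimizes their sum, it minimizes both, and so $\bar b\in\Lambda$. Then $\|\bar b\|\ge\|b\|$, and (7) forces $\bar y=u$. Hence $\|w\|=o(\lambda)$, and $\lambda r_R(\lambda)=o(\lambda^2)$ for large $R$. By Lemma 1, $p>2$.

(ii) Since $0\notin C+D$, compactness shows that $M(\varepsilon)\to+\infty$, and (S3) gives its asymptotic form. The function $f+g=\sigma_{C+D}$ has minimum $0$, attained at the origin. Let $u$ be any minimizer, and let $(a,b)$ attain $M(\varepsilon)$. The numbers $f(u)-\langle a,u\rangle$ and $g(u)-\langle b,u\rangle$ are nonnegative, and their sum is at most $\varepsilon\|u\|$. So $a$ and $b$ are $\varepsilon\|u\|$-subgradients at $u$. Rescaling $\varepsilon$ shows that $u$ has order at most $\nu$. By Proposition 3, $p\ge q(\nu)$.

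For the reverse inequality, let $w\in(A+B_\lambda)y$ with $\|y\|\le R$, and put $b'=B_\lambda y$. Since $w-b'\in C$ and $b'\in D$, we have $\delta:=\|w\|>0$ and $\|b'\|\ge M(\delta)$. Let $(a,b)$ attain $M(2\delta)$. As $A0=C$ and $B0=D$, inequality (4) applies with $u=0$ and $\varepsilon=0$:
$$3R\delta\ge\lambda\langle b'-b,b'\rangle\ge\tfrac\lambda2\big(M(\delta)^2-M(2\delta)^2\big).$$
There are constants $\delta_0,c'>0$ such that the right side is at least $c'\lambda\delta^{-2\nu}$ for $\delta\le\delta_0$. Therefore
$$r_R(\lambda)\ge\min\big\{\delta_0,\ (c'\lambda/3R)^{1/(1+2\nu)}\big\},$$
and $p\le q(\nu)$.

(iii) For rational $\nu>0$, take $C=\{0\}\times\mathbb R$ and $D=\{(s,t):s>0,\ t\ge s^{-\nu}\}$. Then $M(\varepsilon)\sim\varepsilon^{-\nu}$, so (ii) produces every rational in $(1,2)$.

For rational $k>1$, take $f=\iota_{\mathbb R\times\{0\}}$ and
$$g(s,t)=t^ks^{1-k}-2\sqrt t\qquad(s\ge1,\ t\ge0),$$
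with $g=+\infty$ elsewhere. This function is convex, and $f+g$ is the indicator function of a half-line. Put $(s,t)=J^B_\lambda(\xi,0)$ and $(b_1,b_2)=B_\lambda(\xi,0)$. Then $t>0$ and
$$-t/\lambda=b_2=k(t/s)^{k-1}-t^{-1/2},\qquad b_1\le-(k-1)(t/s)^k,$$
with equality in the last relation if $s>1$. The first relation gives $t\sim\lambda^{2/3}$, uniformly in $\xi$.

The least norm in $(A+B_\lambda)(\xi,0)$ is $|b_1|$. Moreover, $s$ is bounded for $|\xi|\le R$, and $s\ge2$ for $\xi=2$. Hence $r_R(\lambda)$ has exact order $\lambda^{2k/3}$ for $R\ge2$, and $p=1+2k/3$. This produces every rational greater than $5/3$. ∎

We now consider semidefinite programs. Let $X$ be the space of symmetric $N\times N$ matrices with the trace inner product, $K$ the positive semidefinite cone, $\mathcal L$ an affine subspace meeting $K$, and $G\in X$. The problem of minimizing $\langle G,x\rangle$ over $K\cap\mathcal L$ is split as
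$$f=\iota_K,\qquad g=\langle G,\cdot\rangle+\iota_{\mathcal L}.\tag{8}$$
Passty's scheme becomes $x_n=\Pi_K\Pi_{\mathcal L}(x_{n-1}-\lambda_nG)$, where $\Pi_K$ and $\Pi_{\mathcal L}$ are the projections.

Facial reduction [6, 18] provides subspaces $\mathbb R^N=V_0\supsetneq V_1\supsetneq\dots\supsetneq V_d$ and matrices $W_1,\dots,W_d\in X$ with three properties:

- $\langle W_i,x\rangle=0$ for all $x\in\mathcal L$;
- on $V_{i-1}$, the quadratic form of $W_i$ is nonnegative and vanishes exactly on $V_i$;
- some matrix in $K\cap\mathcal L$ has range $V_d$.

The least possible $d$ is the *singularity degree*. The doubling of exponents in the next proof is the mechanism behind Sturm's error bound [18] (see also [15]), and the constraints in (9) are of the type he used to show that his bound is sharp.

**Theorem 8.** *If a semidefinite program has a solution and singularity degree $d$, then the critical exponent of (8) satisfies*
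$$p\ge p_d:=\frac{2^{d+1}}{2^{d+1}-1}.$$
*For every $d\ge1$, equality holds for the following program in $x=(x_{ij})_{0\le i,j\le d}$, which has singularity degree $d$:*
$$\text{minimize }-x_{01}\quad\text{subject to}\quad x\succeq0,\quad x_{dd}=0,\quad x_{ii}=x_{0,i+1}\ \ (1\le i<d).\tag{9}$$

*Proof.* Let $u$ be a solution. Since $p_d=q(2^d-1)$, the inequality follows from Proposition 3 once we show that $u$ has order at most $2^d-1$.

By induction on $i$, every feasible matrix has range in $V_i$. So $u$ belongs to the cone $F$ of positive semidefinite matrices with range in $V_d$. Since $\mathcal L$ meets the relative interior of $F$, the subdifferential sum rule applies to $\iota_F+g$. It gives $Y_d\in\partial g(u)$ such that $\langle Y_d,u\rangle=0$ and the form of $Y_d$ is nonnegative on $V_d$.

Fix $0<\varepsilon\le1$, and suppose that the form of $Y_i$ is nonnegative on $V_i$. Write $v\in V_{i-1}$ as $v'+v''$ with $v'\in V_i$ and $v''\perp V_i$. Then
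$$v^\top Y_iv\ge-\varepsilon\|v'\|^2-\big(\|Y_i\|+\|Y_i\|^2/\varepsilon\big)\|v''\|^2,\qquad v^\top W_iv\ge\gamma_i\|v''\|^2,$$
where $\gamma_i>0$ does not depend on $\varepsilon$. Hence the form of
$$Y_{i-1}:=Y_i+\varepsilon I+\gamma_i^{-1}\big(\|Y_i\|+\|Y_i\|^2/\varepsilon\big)W_i$$
is nonnegative on $V_{i-1}$. Descending induction gives $\|Y_i\|=O(\varepsilon^{1-2^{d-i}})$ and $Y_0\in K$.

Put $a=-Y_0$ and $b=Y_0-d\varepsilon I$. Then $b\in\partial g(u)$, because each $W_i$ is orthogonal to $\mathcal L$. Also $a\in\partial_\eta f(u)$ with $\eta=\langle Y_0,u\rangle=d\varepsilon\operatorname{tr}u$. Finally, $\|a+b\|=O(\varepsilon)$ and $\|b\|=O(\varepsilon^{1-2^d})$. After rescaling $\varepsilon$, this is the required bound on the order.

In (9), the constraints successively force the rows $d,d-1,\dots,1$ to vanish. The feasible set is therefore a ray on which the objective is zero. Taken in that order, the constraint matrices serve as $W_1,\dots,W_d$. So the singularity degree is at most $d$, and $p\ge p_d$.

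Here $f=\sigma_C$ and $g=\sigma_D$ with $C=-K$ and $D=G+\mathcal L^\perp$. Since $f+g\ge0$, we have $0\in\overline{C+D}$. Let $a\in C$ and $b\in D$ with $\|a+b\|\le\varepsilon$. For $0<s\le1$, put
$$v=(1,s,s^2,s^4,\dots,s^{2^{d-1}})^\top.$$
The matrix $vv^\top$ satisfies all the linear constraints of (9) except $x_{dd}=0$. Hence
$$-s+b_{dd}\,s^{2^d}=v^\top bv\ge v^\top(a+b)v\ge-(d+1)\varepsilon.$$
For small $\varepsilon$, the choice $s=2(d+1)\varepsilon$ gives $\|b\|\ge\frac12s^{1-2^d}$. Thus $0\notin C+D$, and Proposition 7(ii) applies with $\nu\ge2^d-1$. It gives $p\le p_d$. The singularity degree is exactly $d$, since a smaller degree would force a larger $p$. ∎

**Corollary 9.** *The following statements hold for each of the two methods.*

- *For semialgebraic $f,g$ whose sum has a minimizer, the steps $n^{-\alpha}$, $0<\alpha\le1$, give convergence if and only if $\alpha p>1$. In particular $\alpha=1$ always works, and $\alpha=1/2$ works whenever $\partial f+\partial g$ has a zero. If the solution set is bounded, all regular steps work.*
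- *Regular steps give convergence for all such pairs $f,g$ if and only if they belong to $\bigcap_{q>1}\ell^q$.*
- *For $d\ge1$, regular steps give convergence for all solvable semidefinite programs of singularity degree at most $d$, split as in (8), if and only if they belong to $\ell^{p_d}$. Strong duality is not needed. The first exponents are $4/3$, $8/7$ and $16/15$.*
- *For the $2\times2$ program (9) with $d=1$ and the steps $n^{-3/4}\in\ell^2\setminus\ell^1$, one has $\|z_n\|\to+\infty$ from every starting point.*

*Proof.* Combine Theorem 5 with Proposition 7 and Theorem 8. ∎

In the last example, $0\in\operatorname{Dom}A\cap\operatorname{Dom}B$, and both the extended sum and the variational sum of [1] equal the maximal monotone operator $\partial(f+g)$. All the assumptions of [13, Theorem 2] hold except local boundedness. That assumption therefore cannot be removed, even in the situations of the second and third items of [13, Corollary 3].
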